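# How Robust Can Zeroth-Order Minimax Optimization Be? Sharp Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) minimax algorithms are called robust when they tolerate large finite-difference steps. We determine how far this robustness can go. Suppose that a smooth nonconvex-concave (NC-C) objective can be evaluated only on a grid, with spacing $\mu_1$ in $x$ and $\mu_2$ in $y$, and with errors of at most $\delta$. For every query budget above a fixed polynomial, we characterize, up to absolute constants, the triples $(\mu_1,\mu_2,\delta)$ for which an $\epsilon$-stationary point can be found. The lower bounds cover all randomized algorithms.

The two players behave differently. A primal spacing of order $\epsilon/\sqrt{d_x}$ permits polynomially many queries. The corresponding dual spacing $\epsilon/\sqrt{d_y}$ requires $e^{\Omega(d_y)}$ queries even with exact values, although polynomially many gradients on the same grid suffice. In high dimension the largest tractable dual spacing is of order $\epsilon^2/\sqrt{d_y}$, and we attain it with $\widetilde{\mathcal O}((d_x+d_y)\epsilon^{-4})$ queries.

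## 1 Introduction

We study the black-box problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ \{g(x)+f(x,y)-h(y)\},\tag{1}$$

where $f$ is $\ell$-smooth and concave in $y$, and $g,h$ are known convex functions. Only values of $f$ are available.

An, Liu, Shang and Liu [1] compare ZO methods for (1) by their query complexity and by their robustness. They measure robustness by the largest admissible smoothing parameters. Their algorithm raises the dual parameter from order $\epsilon^2/d_y$ to order $\epsilon/\sqrt{d_y}$. They also ask how far the usual rule, that values cost a factor of the dimension more than gradients, extends to minimax problems.

Large steps matter because a black box has finite precision. Its inputs may be 8-bit pixels, quantized weights or integer settings, so that short steps cannot be taken. Its outputs may be inaccurate, so that short steps reveal nothing. Once both restrictions are part of the oracle, robustness becomes a property of the problem, and **two questions arise:**

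- How coarse can the inputs and outputs be before every algorithm with $N$ queries fails?
- Can this limit be approached at a modest cost?

**Table 1:** Admissible parameters, with $d=d_x+d_y$. The smoothness, dual diameter and initial gap are set to 1, and constants are omitted. The quantities $\lambda_x,\lambda_y,\theta$ are defined in (3). In the first two rows $\mu_1,\mu_2$ are step lengths. In the last two they are grid spacings.

| Result | $\mu_1$ | $\mu_2$ | $\delta$ | Queries |
|---|---|---|---|---|
| [1, Theorem 3] | $\epsilon/\sqrt{d_x}$ | $\epsilon/\sqrt{d_y}$ | $0$ | $d\epsilon^{-6}$ |
| [12] with finite differences | $\to0$ | $\to0$ | $0$ | $d\epsilon^{-3}$ |
| Theorem 3 | $\epsilon/\sqrt{d_x}$ | $\epsilon^2/\sqrt{d_y}$ | $\min\{\epsilon^2/\sqrt{d_x},\ \epsilon^3/\sqrt{d_y}\}$ | $\widetilde{\mathcal O}(d\epsilon^{-4})$ |
| Theorems 1, 2 (necessary and sufficient) | $\epsilon/\sqrt{d_x}$ | $\theta\epsilon/\sqrt{d_y}$ | $\epsilon^2\min\{\sqrt{\lambda_x},\ \theta\sqrt{\lambda_y}\}$ | $N$ |

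**Our contributions.**

- We give a necessary and sufficient condition on $(\mu_1,\mu_2,\delta,N)$. It has no logarithmic gap and covers both polynomial and exponential budgets.
- We show that on a grid, exact values can be exponentially weaker than gradients. The cause is a smooth concave function whose grid values point to a false maximizer.
- We give an algorithm with $\widetilde{\mathcal O}(d\epsilon^{-4})$ queries that, in high dimension, works on the coarsest tractable grids. It does not require $f$ to be Lipschitz continuous.
- As a by-product, we obtain the same sharp characterization for smooth convex minimization.

## 2 Preliminaries and Related Work

### 2.1 Notations

Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write

$$\Phi(x)=\max_y\{f(x,y)-h(y)\},\qquad \psi=g+\Phi,\qquad \mathrm{prox}^g_\eta(x)=\arg\min_{x'}\Big\{g(x')+\tfrac1{2\eta}\|x'-x\|^2\Big\}.$$

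A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Definition 1.** *A $(\mu_1,\mu_2,\delta)$-oracle is a fixed Borel function $\tilde f$ on $\mu_1\mathbb Z^{d_x}\times\mu_2\mathbb Z^{d_y}$ with $|\tilde f-f|\le\delta$. Spacing zero means that the variable is unrestricted.*

Put $r_1=\sqrt{d_x}\,\mu_1$ and $r_2=\sqrt{d_y}\,\mu_2$. Algorithms may be adaptive and randomized, and may output any real vector. As in [1], queries may leave the domains of $g$ and $h$. We count only queries.

Let $[y]$ be a point of $\mu\mathbb Z^n$ nearest to $y$. A *rounding* of $y$ is the random point $z$ with $z_i=\mu\lfloor y_i/\mu+\omega_i\rfloor$, where each $\omega_i$ is uniform on $[0,1)$. If $\mu=0$, we set $z=y$. The rounding is *independent* if the $\omega_i$ are independent, and *joint* if they are equal. A joint rounding takes at most $n+1$ values, so expectations over it can be computed exactly.

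### 2.2 Related Work

**Complexity of NC-C problems.** ZO methods appear in [1, 19]. The optimal deterministic first-order complexity is now known to be of order $\epsilon^{-3}$ [12]; see also [18]. These works allow arbitrary real queries.

**Errors in the values.** For convex minimization, lower bounds based on a hidden direction were developed by Singer and Vondrák [15] and by Li and Risteski [11]. Belloni et al. [4] tolerate value errors by simulated annealing. Smoothing methods are surveyed in [8].

The closest work is that of Pasechnyuk-Vilensky et al. [13]. For smooth convex minimization with queries in a ball, they prove the impossibility bound that corresponds to the last term of (4). They match it on subclasses, in high dimension, up to a factor $\sqrt{\ln N}$. We borrow the hidden-cone argument from this literature.

**Restrictions on the inputs.** Convex black-box optimization over integer points is studied in [10]. We know of no earlier sharp bound on the grid spacing, for either smooth convex or minimax problems. The value-error lower bounds do not apply here, because exact grid values are values of a convex function.

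**Tools.** Our outer loops follow the max-oracle method [9], the Moreau envelope analysis of [6], and the proximal approach of [17]. We also use inexact gradient inequalities [7], two-point variance bounds in the manner of [14], reweighting of Gaussian samples [5], and smooth convex interpolation [3, 16].

## 3 ZO-MIX for NC-C Problems

**Assumption 1.** *The function $f$ is $\ell$-smooth on $\mathbb R^{d_x}\times\mathbb R^{d_y}$ and concave in $y$.*

**Assumption 2.** *The known functions $g,h$ are proper, convex and lower semicontinuous. The set $Y=\operatorname{dom}h$ has diameter at most $D$. The starting point satisfies $\psi(x_0)-\inf\psi\le\Delta$.*

In Sections 3 and 4 we rescale so that $\ell=1$. The algorithms use a radius $\rho$, which will be a small constant multiple of $\epsilon$. ZO-MIX also uses a number $b\ge1$, which will be proportional to $\ln N$. In dimension $n$, put

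$$\sigma=\rho/\sqrt n,\qquad \nu=\min\{1,b/n\},\qquad a=\rho\sqrt\nu .$$

We write $\nu_x,\nu_y$ for $\nu$ when $n=d_x,d_y$.

### 3.1 A Slope Estimator

Let $u$ be observed on $\mu\mathbb Z^n$ through $\tilde u$, where $|\tilde u-u|\le\delta$. The *coarse slope* $s_0$ at $y$ is the vector of forward differences of $\tilde u$ at $[y]$. Its step lies in $[\rho,2\rho]$ and keeps the queries on the grid. Put $l(z)=\tilde u([y])+\langle s_0,z-[y]\rangle$.

Draw $\xi\sim\mathcal N(0,\sigma^2I)$, and let $z$ be an independent rounding of $y+\xi$. For a unit vector $w$, define

$$X_w=\langle s_0,w\rangle+\frac{\Lambda_w-1}{a}\big(\tilde u(z)-l(z)\big),\qquad \Lambda_w=\exp\Big(\frac{a\langle\xi,w\rangle}{\sigma^2}-\frac{a^2}{2\sigma^2}\Big).$$

One query gives $X_w$ for every $w$. The routine $\mathrm{Slope}(u,y,\tau)$ fixes a $\tau/(2\rho)$-net $W$ of the unit sphere. From shared samples it computes a median-of-means estimate $\hat Q(w)$ of each $\mathbb EX_w$. It returns the shortest $s$ such that

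$$\langle s,w\rangle\le\hat Q(w)+5\tau\qquad\text{for all }w\in W,$$

or zero if there is no such $s$.

**Algorithm 1** ZO-MIX

> Set $\eta=\rho^2/D^2$ and $T=\lceil\Delta/(\eta\rho^2)\rceil$. For $t=0,\dots,T-1$:
> 1. Let $u_t(y)=-\mathbb Ef(q,y)$, where $q$ is a joint rounding of $x_t$.
> 2. Find an approximate minimizer $y_t$ of $u_t+h$, as in Section 3.3.
> 3. Set $s_t=\mathrm{Slope}\big(f(\cdot,[y_t])+\tfrac12\|\cdot-x_t\|^2,\ x_t,\ \rho\big)$.
> 4. Set $x_{t+1}=\mathrm{prox}^g_\eta(x_t-\eta s_t)$.
>
> Output a uniformly random one of $x_0,\dots,x_{T-1}$.

### 3.2 Update Rule of $x$

Replacing $x_t$ by one grid point can change $\Phi$ to first order in $r_1$. Step 1 mixes grid points *before* the maximization. This changes the maximum by at most $r_1^2/8$ and preserves concavity in $y$ exactly.

### 3.3 Update Rule of $y$

If $\rho/D\ge\sqrt{\nu_y}$, we start anywhere in $Y$ and take $K=\lceil D^2/\rho^2\rceil$ steps

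$$y^+=\mathrm{prox}^h_{1/4}(y-s/4),\tag{2}$$

with $s=\mathrm{Slope}(u_t,y,\rho^2/D)$. We return the average of the new iterates.

Otherwise the slopes may be too inaccurate to follow across $Y$. We then run a Metropolis chain at temperature $\rho^2/d_y$ on interpolated values. Lemma A.4 specifies the chain.

## 4 A Faster Variant

Draw $(\xi,z)$ as above, and let $z'$ be an independent copy of $z$. The routine $\mathrm{TwoPoint}(u,y)$ starts from $s=s_0$ and performs $\lceil\log_2(2n)\rceil$ rounds. Each round adds to $s$ the mean of $Cn$ fresh copies of

$$\sigma^{-2}\big(\tilde u(z)-\tilde u(z')-\langle s,z-z'\rangle\big)\,\xi .$$

Let $L_t(x,y)=g(x)+f(x,y)+\|x-x_t\|^2$. The routine $\mathrm{Primal}(y)$ starts from $x_t$ and takes $\lceil C\ln(D/\rho)\rceil$ proximal gradient steps of size $1/4$ on $L_t(\cdot,y)$. It estimates $\nabla_xf(x,y)$ by $\mathrm{TwoPoint}(f(\cdot,[y]),x)$.

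**Algorithm 2** Fast ZO-MIX

> Set $T=\lceil\Delta/\rho^2\rceil$. For $t=0,\dots,T-1$:
> 1. Start anywhere in $Y$ and take $K$ steps (2). At each step, let $q$ be a rounding of $\mathrm{Primal}(y)$, and use $s=\mathrm{TwoPoint}(-f(q,\cdot),y)$.
> 2. Set $x_{t+1}=\mathrm{Primal}(\bar y)$, where $\bar y$ is the average of the new dual iterates.
>
> Output a uniformly random one of $x_0,\dots,x_{T-1}$.

## 5 Theoretical Analysis

### 5.1 Termination Criterion

**Definition 2.** *Let $\psi_{1/2\ell}(x)=\min_{x'}\{\psi(x')+\ell\|x'-x\|^2\}$. A point $x$ is $\epsilon$-stationary if $\|\nabla\psi_{1/2\ell}(x)\|\le\epsilon$. An algorithm solves (1) if, for every instance and every admissible oracle, it outputs such a point with probability at least $2/3$.*

Throughout, we assume $\epsilon\le\min\{\ell D,\sqrt{\ell\Delta}\}/2400$. Put $P=d_x+d_y+\ell D/\epsilon+\ell\Delta/\epsilon^2$. For a budget $N\ge2$, define

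$$\lambda_x=\min\Big\{1,\frac{\ln N}{d_x}\Big\},\qquad \lambda_y=\min\Big\{1,\frac{\ln N}{d_y}\Big\},\qquad \theta=\max\Big\{\frac{\epsilon}{\ell D},\sqrt{\lambda_y}\Big\}.\tag{3}$$

The *roughness* of the oracle at this budget is

$$\mathcal R_N=\max\Big\{\frac{\ell\sqrt{d_x}\,\mu_1}{\epsilon},\ \ \frac{\ell\sqrt{d_y}\,\mu_2}{\theta\epsilon},\ \ \frac{\ell\delta}{\sqrt{\lambda_x}\,\epsilon^2},\ \ \frac{\ell\delta}{\theta\sqrt{\lambda_y}\,\epsilon^2}\Big\}.\tag{4}$$

### 5.2 The Limit of Robustness

**Theorem 1.** *There are absolute constants $c,C$ such that, under Assumptions 1 and 2, ZO-MIX solves (1) with at most $N$ queries whenever $\mathcal R_N\le c$ and $N\ge P^C$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\mathcal R_N\ge C$, then every algorithm with $N$ queries has success probability at most $1/4$ on some instance and oracle. One may take $g=0$ and let $h$ be the indicator of a ball.*

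**Key technical challenges.** The second term of (4) must hold with exact values of a concave function. The construction rests on the following inequality, valid for $w\in\{\pm d_y^{-1/2}\}^{d_y}$ and $z\in\mu_2\mathbb Z^{d_y}$:

$$|\langle w,z\rangle|\le\frac{\|z\|_1}{\sqrt{d_y}}\le\frac{\|z\|^2}{r_2}.\tag{5}$$

It allows a smooth convex function to equal $\frac12\|z\|^2$ at grid points while all its gradients there are tilted by a multiple of $r_2w$. The tilt leaves room for a deep minimum far away in the direction $w$. We place the entire dependence of $\Phi$ on $x$ at that minimum.

For the upper bound, the difficulty is to gain the factor $\sqrt{\ln N}$ in $\delta$. Averaging more finite differences does not reduce their bias. The slope estimator uses its samples to lengthen the differences, to $a=\sigma\sqrt{\min\{b,n\}}$, in all directions at once.

### 5.3 Complexity at the Limit

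**Theorem 3.** *Under Assumptions 1 and 2, suppose that*

$$\mu_1\le\frac{c\epsilon}{\ell\sqrt{d_x}},\qquad \mu_2\le\frac{c\epsilon^2}{\ell^2D\sqrt{d_y}},\qquad \delta\le\frac{c\epsilon^2}{\ell}\min\Big\{\frac1{\sqrt{d_x}},\frac{\epsilon}{\ell D\sqrt{d_y}}\Big\}.$$

*Then Algorithm 2 solves (1) with $\widetilde{\mathcal O}\big((d_x+d_y)\ell^3D^2\Delta\,\epsilon^{-4}\big)$ queries.*

Suppose $d_y\ge(\ell D/\epsilon)^2\ln N$. By Theorem 2, no algorithm with $N$ queries improves either spacing by more than a constant factor, or $\delta$ by more than $\mathcal O(\sqrt{\ln N})$.

## 6 Applications

### 6.1 Exact Values on a Grid

**Corollary 1.** *Let $\delta=0$ and $r_1\le c\epsilon/\ell$. Let $N^*$ be the least number of queries that solves (1), and put $k=\ell^2d_y^2\mu_2^2/\epsilon^2$.*

1. *If $r_2\le c\epsilon^2/(\ell^2D)$, the bound of Theorem 3 applies.*
2. *If $C\epsilon^2/(\ell^2D)\le r_2\le c\epsilon/\ell$, then $e^{ck}-2\le N^*\le e^{Ck}P^C$.*
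3. *If $r_2\ge C\epsilon/\ell$, then $N^*=\infty$.*

*If the oracle instead returns gradients at grid points, $P^C$ queries suffice whenever $r_2\le c\epsilon/\ell$.*

For small $\epsilon$, the spacing $\mu_2=c\epsilon/(\ell\sqrt{d_y})$ therefore separates values from gradients exponentially. This does not contradict [1], whose finite differences are centered at real points. It shows that their tolerance cannot be turned into a tolerance for coarse inputs.

### 6.2 Smooth Convex Minimization

**Corollary 2.** *Let $u$ be convex and $\ell$-smooth on $\mathbb R^{d_y}$, observed on $\mu_2\mathbb Z^{d_y}$ with error $\delta$. The task is to minimize $u+h$ within $\epsilon^2/\ell$ with probability $2/3$. Let $\mathcal R'_N$ be the larger of the second and fourth terms of (4). Then $N$ queries suffice if $\mathcal R'_N\le c$ and $N\ge(d_y+\ell D/\epsilon)^C$. They do not suffice if $\mathcal R'_N\ge C$.*

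For example, take exact values on $\mathbb Z^n$, with $n$ large and $D=n^2$. For $n^C\le N\le e^n$, the best achievable error is $\Theta(\ell n^2/\ln N)$. Polynomially many gradients on $\mathbb Z^n$ achieve $\mathcal O(\ell n)$.

## 7 Conclusions and Future Work

The single quantity (4) decides whether a finite-precision black box can solve NC-C problems within a given budget. We have not determined the optimal polynomial. In particular, we do not know whether $\widetilde{\mathcal O}(d\epsilon^{-3})$ queries suffice under the hypotheses of Theorem 3. The strongly concave case, with the criterion $\operatorname{dist}(0,\partial\psi)\le\epsilon$, is also left for future work.

## References

[1] W. An, Y. Liu, F. Shang, H. Liu. Robust and faster zeroth-order minimax optimization: complexity and applications. NeurIPS, 2024.

[2] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. Ann. Appl. Probab., 2024.

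[3] D. Azagra, C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl., 2017.

[4] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.

[5] Y. Carmon et al. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

[6] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[7] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.

[8] A. Gasnikov et al. Randomized gradient-free methods in convex optimization. arXiv:2211.13566.

[9] C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? ICML, 2020.

[10] J. Larson, S. Leyffer, P. Palkar, S. Wild. A method for convex black-box integer global optimization. J. Global Optim., 2021.

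[11] Y. Li, A. Risteski. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

[12] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.

[13] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[14] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.

[15] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

[16] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

[17] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. NeurIPS, 2019.

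[18] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[19] Z. Xu, Z. Wang, J. Shen, Y. Dai. Derivative-free alternating projection algorithms for general nonconvex-concave minimax problems. SIAM J. Optim., 2024.

## Appendix A: Proof of Theorem 1

Here $\ell=1$. In the lemmas the grid is $\mu\mathbb Z^n$, and $r=\sqrt n\,\mu$.

**Lemma A.1.** *Let $u$ be $L$-smooth and let $z$ be a rounding of $y$. Then $|\mathbb Eu(z)-u(y)|\le Lr^2/8$. For independent rounding, the map $y\mapsto\mathbb Eu(z)-u(y)$ is $Lr$-Lipschitz.*

*Proof.* We have $\mathbb Ez=y$ and $\mathbb E\|z-y\|^2\le r^2/4$, which gives the first claim.

Under independent rounding, $\mathbb Eu(z)$ is continuous in $y$ and multilinear on each cell. Its $i$-th partial derivative is the expected difference quotient of $u$ along the cell edge through $z$ in direction $i$. This differs from $\mathbb E\partial_iu(z)$ by at most $L\mu/2$. Hence the gradient is within $Lr/2$ of $\mathbb E\nabla u(z)$, which is within $Lr/2$ of $\nabla u(y)$. ∎

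Suppose $u$ is 2-smooth, $r\le\rho$ and $\delta\le\rho^2$. Each coordinate of the coarse slope is then within $4\rho$ of $\partial_iu([y])$, so

$$\|s_0-\nabla u(y)\|\le5\sqrt n\,\rho.\tag{6}$$

Define $U(y)=\mathbb Eu(y+\xi)$ and $\tilde U(y)=\mathbb E\tilde u(z)$, where $z$ is an independent rounding of $y+\xi$.

**Lemma A.2.** *Let $u$ be convex and 2-smooth, and suppose $r\le\tau\le\rho$ and $\delta\le\tau\rho\sqrt\nu$. Using $e^{3b}\operatorname{poly}(n,\rho/\tau,\ln(1/p))$ queries, $\mathrm{Slope}(u,y,\tau)$ returns, with probability at least $1-p$, a vector $s$ such that*

$$\|s-\nabla u(y)\|\le C\rho,\qquad u(y')\ge u(y)+\langle s,y'-y\rangle-C\tau\|y'-y\|-2\rho^2\quad\text{for all }y'.\tag{7}$$

*Proof.* The function $U$ is convex and 2-smooth, with $u\le U\le u+\rho^2$ and $\|\nabla U-\nabla u\|\le2\rho$. Let $Q(w)=(U(y+aw)-U(y))/a$.

*Bias.* The weight $\Lambda_w$ shifts the Gaussian by $aw$, and rounding preserves the means of affine functions. Hence $\mathbb EX_w=(\tilde U(y+aw)-\tilde U(y))/a$. By Lemma A.1,

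$$|\mathbb EX_w-Q(w)|\le2r+2\delta/a\le4\tau.$$

*Variance.* By (6) and smoothness, $\|\tilde u(z)-l(z)\|_{L^4}\le C\sqrt n\rho^2$. Also $\mathbb E\Lambda_w^4=e^{6\nu n}\le e^{6b}$ and $a^2\ge\rho^2/n$. Cauchy–Schwarz gives $\operatorname{Var}X_w\le Ce^{3b}n^2\rho^2$.

We may take $|W|\le(5\rho/\tau)^n$. Then $Ce^{3b}n^2(\rho/\tau)^2\ln(|W|/p)$ samples ensure $|\hat Q-Q|\le5\tau$ on $W$, with probability at least $1-p$. Assume this event.

*The output.* Put $Q'(w)=Q(w)-\langle\nabla U(y),w\rangle$. On the unit ball, $Q'$ takes values in $[0,a]$ and is $2a$-Lipschitz. Since $Q'\ge0$, the vector $\nabla U(y)$ is feasible, so $s$ exists.

The vector $s'=s-\nabla U(y)$ satisfies $\langle s',w\rangle\le Q'(w)+10\tau$ on $W$. As $W$ is a $\frac12$-net, $\|s'\|\le2(a+10\tau)\le22\rho$. This proves the first claim. It also extends the inequality from the net to the sphere, giving $\langle s,w\rangle\le Q(w)+22\tau$ for every unit $w$.

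Finally, $U(y+tw)-U(y)\ge tQ(w)-\rho^2$ for all $t\ge0$. For $t\ge a$ this follows from convexity. For $t<a$ it follows from convexity and $Q'\le a\le\rho$. Combining it with $u\le U\le u+\rho^2$ proves the second claim. ∎

**Lemma A.3.** *Let $u$ be 2-smooth and $F=u+h$. For $y^*\in Y$, step (2) satisfies*

$$F(y^+)-F(y^*)\le2\|y-y^*\|^2-2\|y^+-y^*\|^2+\tfrac14\|s-\nabla u(y)\|^2+\big[u(y)+\langle s,y^*-y\rangle-u(y^*)\big].$$

*Proof.* Smoothness and Young's inequality give

$$u(y^+)\le u(y)+\langle s,y^+-y\rangle+\tfrac14\|s-\nabla u(y)\|^2+2\|y^+-y\|^2.$$

The point $y^+$ minimizes the 4-strongly convex function $h+\langle s,\cdot-y\rangle+2\|\cdot-y\|^2$. Compare its values at $y^+$ and $y^*$, and add. ∎

The next lemma uses the following consequence of [2, Theorem 1]. If a potential on $\mathbb R^n$ is $C^2$, $m$-strongly convex and $L$-smooth, then the Metropolis chain for its Gibbs measure, with increments $\mathcal N(0,I/(2Ln))$, has spectral gap at least $cm/(Ln)$.

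**Lemma A.4.** *Let $u$ be convex and 1-smooth. Suppose $\rho\le D$, $r^2\le\nu\rho^2$ and $\delta\le\nu\rho^2$. Then $e^{8b}\operatorname{poly}(n,D/\rho,\ln(1/p))$ queries find a $C\rho^2$-minimizer of $u+h$ with probability at least $1-p$.*

*Proof.* *Reduction to a smooth problem.* Take a coarse slope $s_0$ at a point of $Y$. Put $u_1=u-\langle s_0,\cdot\rangle$ and $h_1=h+\langle s_0,\cdot\rangle$. By (6), $\|\nabla u_1\|\le G:=D+5\sqrt n\rho$ on $Y$. Let $y_1$ minimize $h_1$, put $A=G^2/\rho^2$ and $m=\rho^2/D^2$, and define

$$V(y)=u_1(y)+\min_{y'}\Big\{h_1(y')+\frac A2\|y-y'\|^2\Big\}+\frac m2\|y-y_1\|^2.$$

This function is $m$-strongly convex and $L$-smooth with $L=A+2$, and $\|\nabla V(y_1)\|\le G$. Its minimum satisfies $V^*\le\min(u+h)+\rho^2/2$.

If $y'$ attains the inner minimum, convexity of $u_1$ gives

$$V(y)\ge(u+h)(y')-\frac{G^2}{2A}=(u+h)(y')-\frac{\rho^2}2.$$

So it suffices to minimize $V$ within $C\rho^2$ and return $y'$.

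*The chain.* By joint rounding and Lemma A.1, $n+1$ queries evaluate a fixed function $\tilde V$ with $|\tilde V-V|\le2\nu\rho^2$. Let $\pi\propto e^{-nV/\rho^2}$ and $\tilde\pi\propto e^{-n\tilde V/\rho^2}$. Their ratio lies in $[e^{-4\nu n},e^{4\nu n}]$. Run the lazy Metropolis chain for $\tilde\pi$, with increments $\mathcal N(0,\rho^2I/(2Ln^2))$, starting from $\mathcal N(y_1,\rho^2I/(2Ln))$.

*Mixing.* The Metropolis Dirichlet form depends on its target through the weight $\min\{\pi(y),\pi(y')\}$. Thus a change of density by a factor $e^{\pm B}$ changes both this form and the variance by at most $e^B$. Compare $\tilde V$ with a mollification of $V$ that is within $\rho^2/n$ of $V$. By [2], our chain has gap at least $ce^{-8b}m/(Ln)$.

We have $V(y)-V^*\le L\|y-y_1\|^2+LG^2/m^2$. Together with strong convexity, this bounds the ratio of the initial density to $\tilde\pi$ by

$$e^{4n}(2L/m)^{n/2}\exp\big(nLG^2/(m^2\rho^2)\big).$$

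The logarithm of this bound is polynomial in $n$ and $D/\rho$. After $e^{8b}\operatorname{poly}(n,D/\rho)$ steps, the chain is within $1/8$ of $\tilde\pi$ in total variation.

*Accuracy.* Dilating by 2 about the minimizer of $V$ and using convexity gives $\mathbb E_\pi e^{n(V-V^*)/(2\rho^2)}\le2^n$. Therefore

$$\tilde\pi(V-V^*>14\rho^2)\le e^{4n}2^ne^{-7n}<1/8.$$

Repeat the chain $\lceil\ln(1/p)\rceil$ times and keep the endpoint with the smallest $\tilde V$. This choice loses at most $4\rho^2$. ∎

**Proof of Theorem 1.** Set $b=(\ln N)/20$, which is at least 1 since $N\ge P^C$. Set $\rho=c_1\epsilon$, with $c_1$ chosen at the end, and $\theta'=\max\{\rho/D,\sqrt{\nu_y}\}$. If $\mathcal R_N$ is small enough in terms of $c_1$, then

$$r_1\le\rho,\qquad r_2\le\theta'\rho,\qquad \delta\le\rho^2\min\{\sqrt{\nu_x},\ \theta'\sqrt{\nu_y}\}.$$

There are at most $P^C$ subroutine calls. Choose $p$ so that they all succeed with probability at least $5/6$, and assume that they do.

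*The dual step.* The function $u_t$ is convex and 1-smooth. It can be evaluated on the dual grid within $\delta$, using $d_x+1$ queries.

If $\theta'=\rho/D$, Lemma A.2 applies with $\tau=\rho^2/D$. The last two terms in Lemma A.3 are then at most $C\rho^2$. Telescoping and convexity show that $y_t$ is a $C\rho^2$-minimizer. Otherwise $\theta'=\sqrt{\nu_y}$, and Lemma A.4 gives the same conclusion.

By Lemma A.1, and by Lemma A.2 with $\tau=\rho$, we obtain

$$f(x_t,y_t)-h(y_t)\ge\Phi(x_t)-C\rho^2,\qquad \|s_t-\nabla_xf(x_t,y_t)\|\le C\rho.$$

*The primal step.* Write $x=x_t$, $x^+=x_{t+1}$ and $s=s_t$. The gradient $\nabla_xf(x,\cdot)$ varies by at most $D$ on $Y$. Hence, for every $x'$,

$$-\tfrac34\|x'-x\|^2-C\rho^2\ \le\ \Phi(x')-\Phi(x)-\langle s,x'-x\rangle\ \le\ CD\|x'-x\|+\tfrac12\|x'-x\|^2.$$

Let $M=\psi_{1/2}$, let $\hat x$ attain $M(x)$, and put $\zeta=\|x^+-x\|$. Use the lower bound at $\hat x$, the upper bound at $x^+$, and the optimality of the proximal step:

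$$\psi(x^+)-\psi(\hat x)\le\frac{\|x-\hat x\|^2-\|x^+-\hat x\|^2-\zeta^2}{2\eta}+\tfrac34\|x-\hat x\|^2+CD\zeta+\tfrac12\zeta^2+C\rho^2.$$

The definition of $M$ gives

$$\psi(x^+)-\psi(\hat x)\ge\|x-\hat x\|^2-\zeta^2,\qquad \|x-\hat x\|^2-\|x^+-\hat x\|^2\le M(x)-M(x^+).$$

Since $\eta\le1/6$, the terms in $\zeta$ sum to at most $CD\zeta-\zeta^2/(4\eta)\le C\rho^2$. As $\nabla M(x)=2(x-\hat x)$, we conclude that

$$\tfrac1{16}\|\nabla M(x_t)\|^2\le\frac{M(x_t)-M(x_{t+1})}{2\eta}+C\rho^2.$$

Since $M(x_0)-\inf M\le\Delta$, the average of $\|\nabla M(x_t)\|^2$ is at most $C\rho^2$. This is below $\epsilon^2/6$ for small $c_1$, so Markov's inequality gives total success probability at least $2/3$. The number of queries is at most $N^{2/5}P^{\mathcal O(1)}\le N$. ∎

## Appendix B: Proof of Theorem 2

Rescale so that $\ell=2$. Put $\beta=60\epsilon$ and $E=\beta^2/4$. Then $D\ge20\beta$ and $\Delta\ge8E$. Let $g=0$, and let $h$ be the indicator of the ball of radius $D/2$ about the origin. Define

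$$\gamma_x=\min\Big\{1,\sqrt{2\ln(16N)/d_x}\Big\}\le\sqrt{10\lambda_x},$$

and define $\gamma_y\le\sqrt{10\lambda_y}$ likewise.

### B.1 A Hidden Wave

Let the phases $\phi_i$ be independent and uniform on the 32 multiples of $\pi/16$ in $[0,2\pi)$. For $\alpha$ with $E\le d_x\alpha^2\le4E$, define

$$\Omega(x)=\alpha^2\sum_{i=1}^{d_x}\cos(x_i/\alpha+\phi_i).$$

This function is 1-smooth, and its oscillation is at most $8E\le\Delta$.

**Lemma B.1.** *Consider a random instance, drawn from a finite family, in which $\psi-\Omega$ is constant in $x$. Suppose that at each fixed query its oracle differs from one fixed reference oracle with probability at most $1/(8N)$. Then every algorithm with $N$ queries succeeds with probability at most $1/4$.*

*Proof.* Fix $x$, and let $\hat x$ be its proximal point. If $x$ is $\epsilon$-stationary, then $\nabla\Omega(\hat x)=4(x-\hat x)$ has norm at most $\epsilon$. Hence $\|\nabla\Omega(x)\|^2\le(5\epsilon/4)^2<E/512$.

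This forces $|\sin(x_i/\alpha+\phi_i)|\le1/16$ for at least half of the indices. For each index, at most two of the 32 phases satisfy this. By Markov's inequality, $x$ is $\epsilon$-stationary with probability at most $1/8$.

Now fix the algorithm's coins and run it on the reference oracle. With probability at least $7/8$, the true run is identical. The output of the reference run is a fixed point, so the success probability is at most $1/8+1/8$. ∎

### B.2 The Primal Terms

**The first term of (4).** Suppose $r_1\ge\pi\beta$. Take $\alpha=\mu_1/(2\pi j)$ with $j=\lfloor r_1/(\pi\beta)\rfloor$, so that $E\le d_x\alpha^2\le4E$. The function $f(x,y)=\Omega(x)-\Omega(0)$ vanishes on the grid, and Lemma B.1 applies.

From now on, $d_x\alpha^2=E$.

**The third term of (4).** Suppose $\delta\ge\gamma_xE$. Take $f(x,y)=\Omega(x)$. Let the oracle return 0 where $|\Omega|\le\delta$, and the true value elsewhere. If $\gamma_x=1$, it always returns 0. Otherwise Hoeffding's inequality gives

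$$\Pr(|\Omega(x)|>\gamma_xE)\le2e^{-\gamma_x^2d_x/2}=\frac1{8N}.$$

Again Lemma B.1 applies.

### B.3 Hiding the Wave Behind a False Maximizer

We include the short proof of the interpolation theorem of [3, 16].

**Lemma B.2.** *Let $(p_i,v_i,S_i)$ be any nonempty family of points, values and slopes such that*

$$\mathcal D_{ij}:=v_j-v_i-\langle S_i,p_j-p_i\rangle-\tfrac14\|S_j-S_i\|^2\ge0\quad\text{for all }i,j.\tag{8}$$

*Then some convex 2-smooth function $u$ has $u(p_i)=v_i$ and $\nabla u(p_i)=S_i$ for all $i$.*

*Proof.* The function $H(S)=\sup_i\{\langle p_i,S\rangle-v_i+\frac14\|S-S_i\|^2\}$ is closed and $\frac12$-strongly convex. By (8), the supremum at $S_j$ is attained by $i=j$. Thus $H$ is proper and $p_j\in\partial H(S_j)$. Its conjugate is the required function. ∎

Conversely, the values and gradients of any convex 2-smooth function satisfy (8).

**Lemma B.3.** *Let $Z\subseteq\mathbb R^{d_y}$, $y^*\in Y$ and $\tau\le\beta/10$. Suppose that the triples $(z,v(z),S(z))$, $z\in Z$, satisfy (8). Suppose also that, on $Z$,*

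$$\big|v(z)-\tfrac12\|z\|^2\big|\le\tau\|z\|,\qquad \|S(z)-z\|\le\tau,\tag{9}$$

$$\langle S(z),y^*\rangle\le\tfrac18\|z\|^2+\tfrac\beta{10}\|z\|-\beta^2.\tag{10}$$

*Then there is a 2-smooth $f$, concave in $y$, such that $\Phi=2E+\Omega$ and, for all $x$ and all $z\in Z$,*

$$f(x,z)=-v(z),\qquad \nabla_yf(x,z)=-S(z).$$

*Proof.* Put $F=2E+\Omega$. Since $|\cos t|+\frac12\sin^2t\le1$, we have

$$F-\tfrac12\|\nabla F\|^2\ge E,\qquad F+\tfrac12\|\nabla F\|^2\le3E.$$

For every $x\in\mathbb R^{d_x}$, prescribe two types of data:

- Type A, for $z\in Z$: point $(x,z)$, value $\frac12\|x\|^2+v(z)$, slope $(x,S(z))$.
- Type B: point $(x,y^*)$, value $\frac12\|x\|^2-F(x)$, slope $(x-\nabla F(x),0)$.

Each $\mathcal D_{ij}$ is the sum of an $x$-part and a $y$-part. For two data of the same type both parts are nonnegative, because $\frac12\|x\|^2$ and $\frac12\|x\|^2-F$ are convex and 2-smooth.

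Now take a type A datum at $(x,z)$ and a type B datum at $(x',y^*)$. Write $t=x-x'$ and $q=\nabla F(x')$.

*If $i$ is of type B,* the $x$-part equals $\frac14\|t+q\|^2+F(x')-\frac12\|q\|^2\ge E$. By (9), the $y$-part is

$$v(z)-\tfrac14\|S(z)\|^2\ge\tfrac14\|z\|^2-\tfrac32\tau\|z\|-\tfrac14\tau^2\ge-\tfrac52\tau^2\ge-E.$$

*If $i$ is of type A,* the $x$-part equals

$$\tfrac12\|t\|^2-\tfrac14\|t+q\|^2-F(x')\ge-\tfrac12\|q\|^2-F(x')\ge-3E.$$

By (9) and (10), the $y$-part is

$$\begin{aligned}-v(z)-\langle S(z),y^*-z\rangle-\tfrac14\|S(z)\|^2&\ge\tfrac18\|z\|^2-\big(\tfrac52\tau+\tfrac\beta{10}\big)\|z\|-\tfrac14\tau^2+\beta^2\\&\ge(1-0.245-0.0025)\beta^2\ \ge\ 3E.\end{aligned}$$

So (8) holds, and Lemma B.2 provides $u$. Set $f(x,y)=\frac12\|x\|^2-u(x,y)$, which is concave in $y$. The map $\mathrm{id}-\nabla u$ is 1-Lipschitz, so $\nabla f=(\mathrm{id}-\nabla u)-(0,y)$ is 2-Lipschitz. Finally, $\nabla_yf(x,y^*)=0$, so $\Phi(x)=f(x,y^*)=F(x)$. ∎

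### B.4 The Dual Terms

Draw $w$ uniformly from $\{\pm d_y^{-1/2}\}^{d_y}$, independently of the phases. The reference oracle is $-\frac12\|y\|^2$. Put

$$\vartheta=\min\Big\{\frac1{10},\ \max\Big\{10\gamma_y,\frac{2\beta}D\Big\}\Big\}\le C\theta,\qquad \tau=\vartheta\beta,\qquad y^*=\frac\beta\vartheta\,w.$$

Then $y^*\in Y$, $\tau\le\beta/10$ and $\langle\tau w,y^*\rangle=\beta^2$.

First assume $\gamma_y\le1/100$, and let

$$\mathcal V=\{z:\ |\langle w,z\rangle|\le\gamma_y\|z\|\}.$$

By Hoeffding's inequality, a fixed point lies outside $\mathcal V$ with probability at most $1/(8N)$. On $\mathcal V$ we have $\langle z,y^*\rangle\le\beta\|z\|/10$.

**The second term of (4).** If this term is large, then $r_2\ge4\tau$. Take

$$Z=\mathcal V\cap\mu_2\mathbb Z^{d_y},\qquad v(z)=\tfrac12\|z\|^2,\qquad S(z)=z-\tau w.$$

Conditions (9) and (10) are immediate. Condition (8) reads

$$\tfrac14\|z'-z\|^2+\tau\langle w,z'-z\rangle\ge0,$$

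which follows from (5). The exact oracle of the resulting $f$ equals the reference oracle on $Z$, so Lemma B.1 applies.

**The fourth term of (4).** If this term is large, then $\delta\ge3\tau\gamma_y\beta$. Put $R^2=12\beta^2$ and

$$\chi(z)=e^{-\|z\|^2/(2R^2)},\qquad B(z)=\tau\langle w,z\rangle\chi(z).$$

Take $Z=\mathcal V$, $v(z)=\frac12\|z\|^2-B(z)$ and $S=\nabla v$. With $t=\|z\|/R$, differentiation gives $\nabla B=\tau\chi\,(I-zz^\top/R^2)w$, and therefore

$$\|\nabla B\|\le\tau,\qquad \langle\nabla B,w\rangle\ge\tau\big(1-\tfrac32t^2\big),\qquad \|\nabla^2B\|\le\frac\tau R(3t+t^3)e^{-t^2/2}\le\frac{3\tau}R\le1.$$

The first bound gives (9). The second gives (10), since $\frac32\beta^2t^2=\frac18\|z\|^2$. The third shows that $v$ is convex and 2-smooth, which gives (8).

On $\mathcal V$ we have $|B|\le\tau\gamma_yRe^{-1/2}\le\delta$. So the oracle may return the reference value when $y\in\mathcal V$, and the true value elsewhere. Lemma B.1 applies.

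**The case $\gamma_y>1/100$.** Now $\vartheta=1/10$, and $\theta$ and $\lambda_y$ are bounded below by constants.

If the fourth term is large, then $\delta\ge E$, and Section B.2 applies.

If the second term is large, then $r_2\ge80\beta$. Use $v(z)=\frac12\|z\|^2$ and $S(z)=z-\tau w$ on the whole grid. Conditions (8) and (9) hold as before. Condition (10) follows from (5), which gives $\langle z,y^*\rangle\le\frac18\|z\|^2$. The exact oracle then equals the reference oracle at every query.

Thus, whichever term of (4) is large, the average success probability over a finite family is at most $1/4$. It is therefore at most $1/4$ on some member of the family. ∎

## Appendix C: Proof of Theorem 3

Again $\ell=1$ and $\rho=c_1\epsilon$.

**Lemma C.1.** *Let $u$ be 1-smooth, and suppose $r\le\tau\le\rho$ and $\delta\le\tau\sigma$. Then $s=\mathrm{TwoPoint}(u,y)$ costs $\mathcal O(n\ln(2n))$ queries and satisfies*

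$$\|\mathbb Es-\nabla U(y)\|\le2\tau,\qquad \mathbb E\|s-\nabla u(y)\|^2\le C\rho^2.$$

*Proof.* By Gaussian integration by parts, the result of each round has conditional mean $\nabla\tilde U(y)$. By Lemma A.1, $\tilde U-U$ is the Gaussian smoothing of an $r$-Lipschitz function plus a function bounded by $\delta$. Its gradient has norm at most $r+\delta/\sigma\le2\tau$. This proves the first claim.

For the variance, condition on the current $s$. Put $v=u-\langle s,\cdot\rangle$ and $B^2=\|s-\nabla u(y)\|^2+\rho^2$. The coordinates of $z$ are independent, and $|z_i-y_i|\le|\xi_i|+\sigma$. Let $z^{(i)}$ be $z$ with its $i$-th coordinate replaced by $y_i$. The Efron–Stein inequality and smoothness give

$$\operatorname{Var}v(z)\le\sum_i\mathbb E\big(v(z)-v(z^{(i)})\big)^2\le C\sum_i\big(\sigma^2\,\mathbb E\,\partial_iv(z^{(i)})^2+\sigma^4\big)\le C\sigma^2B^2.$$

The last step uses $|\partial_iv(z^{(i)})-\partial_iv(z)|\le|z_i-y_i|$ and $\mathbb E\|\nabla v(z)\|^2\le CB^2$.

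Let $H=\tilde u(z)-\tilde u(z')-\langle s,z-z'\rangle$. Then $\mathbb EH^2\le C\sigma^2B^2$, while smoothness gives $\|H\|_{L^4}\le C\rho B$. The inequality $(t-2n)_+\le(t-n)^2/(4n)$, applied to a $\chi_n^2$ variable, shows that $(\|\xi\|^2-2\rho^2)_+$ has $L^2$ norm at most $C\sigma^2$. Therefore

$$\sigma^{-4}\,\mathbb E\big[\|\xi\|^2H^2\big]\le\sigma^{-4}\big(2\rho^2\,\mathbb EH^2+C\sigma^2\|H\|_{L^4}^2\big)\le CnB^2.$$

So a batch of $Cn$ copies has variance at most $B^2/4$. Since $\|\nabla\tilde U-\nabla u\|\le3\rho$, each round divides the mean squared error by 4 and adds at most $10\rho^2$. Together with (6), this proves the second claim. ∎

**Proof of Theorem 3.** For small $c$, Lemma C.1 applies in $x$ with $\tau=\rho$, and in $y$ with $\tau=\rho^2/D$.

Condition on $x_t$, and write $L=L_t$. Let $x(y)$ minimize the 1-strongly convex function $L(\cdot,y)$, and put $\varphi(y)=L(x(y),y)$. Then $x(\cdot)$ is 1-Lipschitz. The function $\varphi$ is concave and 2-smooth, with $\nabla\varphi(y)=\nabla_yf(x(y),y)$.

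Let $y^*$ maximize $\varphi-h$. Its optimality condition shows that $(x(y^*),y^*)$ is a saddle point of $L-h$. Hence $\hat x=x(y^*)$ is the proximal point of $x_t$. Put

$$\mathcal E=\rho^2\big(1+\|x_t-\hat x\|^2/D^2\big).$$

*The routine Primal.* The smooth part of $L(\cdot,y)$ is 1-strongly convex and 3-smooth. So a step of size $1/4$ with gradient error $\zeta$ satisfies

$$L(x^+,y)-\varphi(y)+\tfrac74\|x^+-x(y)\|^2\le\tfrac32\|x-x(y)\|^2+\|\zeta\|^2.$$

Here $\mathbb E\|\zeta\|^2\le C\rho^2$, and the initial distance is at most $\|x_t-\hat x\|+D$. Hence $\tilde x=\mathrm{Primal}(y)$ satisfies

$$\mathbb E\big[L(\tilde x,y)-\varphi(y)+\|\tilde x-x(y)\|^2\big]\le C\mathcal E.\tag{11}$$

*The dual steps.* By (11) and Lemma C.1, $\mathbb E\|s+\nabla\varphi(y)\|^2\le C\mathcal E$. For $u=-f(q,\cdot)$, the function $U$ is convex and $u\le U\le u+\rho^2/2$. Given $y$, $\tilde x$ and $q$, it follows that

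$$\mathbb E\langle s,y^*-y\rangle\le f(q,y)-f(q,y^*)+\tfrac52\rho^2.$$

By Lemma A.1, the average of the right side over $q$ is at most $L(\tilde x,y)-L(\tilde x,y^*)+C\rho^2$. By (11), its expectation given $y$ is at most $\varphi(y)-\varphi(y^*)+C\mathcal E$. Lemma A.3, applied to $-\varphi$, now shows that $\bar y$ has expected dual gap at most $C\mathcal E$.

*The outer step.* Strong convexity and the saddle property give

$$\tfrac12\|x(\bar y)-\hat x\|^2\le L(\hat x,\bar y)-\varphi(\bar y)\le(\varphi-h)(y^*)-(\varphi-h)(\bar y).$$

Together with (11), this yields $\mathbb E\|x_{t+1}-\hat x\|^2\le C\mathcal E$. For $M=\psi_{1/2}$ and small $c_1$,

$$\mathbb EM(x_{t+1})\le M(x_t)-\|x_t-\hat x\|^2+C\mathcal E\le M(x_t)-\tfrac18\|\nabla M(x_t)\|^2+C\rho^2.$$

Summing shows that the output satisfies $\mathbb E\|\nabla M\|^2\le C\rho^2\le\epsilon^2/3$. Markov's inequality gives success probability $2/3$. There are $\mathcal O(\Delta D^2/\rho^4)$ dual steps, and each costs $\widetilde{\mathcal O}(d_x+d_y)$ queries. ∎

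## Appendix D: Proofs of the Corollaries

**Corollary 1.** Part 1 is Theorem 3. Part 3 follows from Theorem 2, since $\theta\le1$.

For part 2, note that $(\ell r_2/\epsilon)^2=k/d_y$. If $2\le N\le e^{ck}$, then $\theta$ is a small multiple of $\ell r_2/\epsilon$, and Theorem 2 applies. If $\ln N\ge C(k+\ln P)$, then Theorem 1 applies.

With gradients, run Algorithm 1 using rule (2) with $s=\nabla u_t([y])$, and take $s_t=\nabla_xf([x_t],[y_t])$. When $r_1,r_2\le\rho$, the vector $s$ satisfies (7) with $\tau=0$, and $s_t$ has error at most $\rho$. The proof of Theorem 1 then applies without the exponential factor. ∎

**Corollary 2.** The upper bound is the dual step in the proof of Theorem 1.

For the lower bound, take $u=-f(0,\cdot)$ for the functions constructed in Section B.4. Then $u(0)=0$, $\nabla u(0)=-\tau w$ and $\min_Yu\le-E$. By convexity, any output $y$ with $\langle w,y\rangle\le0$ has error at least $E>\epsilon^2/\ell$. The output of the reference run is independent of $w$, whose law is symmetric. So the success probability is at most $1/2+1/8<2/3$.

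One case of Section B.4 used a primal instance, namely $\gamma_y>1/100$ with $\delta\ge C\epsilon^2$. There, take $u(y)=\frac12\|y\|^2-B(y)$ with $\tau=\beta/10$. Since $|B|\le\beta^2\le\delta$, the oracle may always return $\frac12\|y\|^2$. We again have $u(0)=0$ and $\nabla u(0)=-\tau w$, while $u(\tau w/2)\le-\tau^2/4=-9\epsilon^2$. The same argument applies. ∎
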